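# Near-Optimal PCA with Finite-Variance Residuals: Matrix Betting and Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study principal component analysis (PCA) from heavy-tailed samples in a Hilbert space. The goal is an $r$-dimensional subspace whose reconstruction error is within a factor $1+\varepsilon$ of the optimum. Existing guarantees restrict the tails in every direction. We show that only the optimal subspace needs such a restriction. Suppose that its marginals satisfy an $L_q$–$L_2$ inequality with constant $\kappa$, for some $q\in(2,4]$, and that the residual merely has finite variance. Then the sample complexity is of order $r(\kappa/\varepsilon)^{q/(q-2)}$ up to logarithmic factors, whatever the dimension and the eigengaps, and a polynomial-time algorithm attains it. The main tool is a betting-based lower confidence bound for a covariance matrix in the semidefinite order. It is valid under two moments and adapts to the tails of each direction separately.

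## 1 Introduction

PCA summarizes a random vector $X$ by a subspace $V$ of dimension $r$. Its quality is measured by the *reconstruction error*
$$R(V)\triangleq\mathbb E\,\mathrm{dist}(X,V)^2,\qquad R^\star\triangleq\min_{\dim V=r}R(V).$$
Given independent copies of $X$, we seek $\hat V$ with $R(\hat V)\le(1+\varepsilon)R^\star$. Unlike an additive guarantee, this remains informative when the leading components carry almost all of the variance.

Two moments suffice to define the problem, but its finite-sample theory assumes boundedness, sub-Gaussianity, or higher moments of the whole vector. These assumptions also constrain the residual, which is the part that PCA is supposed to discard.

The difficulty is that a heavy-tailed residual direction can look better than it is. Let $X=(Z,\xi)$ have independent symmetric coordinates, where $|Z|=1$, and $|\xi|$ equals $\sqrt{2n}$ with probability $1/(4n)$ and zero otherwise. For $r=1$ we have $R^\star=1/2$. With probability above $1/5$, one of $n$ samples has $\xi\ne0$. The leading empirical eigenvector is then at least as close to the second axis as to the first, and its error is at least $\frac32R^\star$. So no sample size makes ordinary PCA uniformly accurate, even for a bounded signal.

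Ryu, Kwon, Koppe and Jun (2025) overcome a similar difficulty in off-policy selection. They use betting to bound the mean of a nonnegative variable from below. The bound is always valid, and it is tight when the variance is small. Selecting the largest lower confidence bound (LCB) therefore gives a guarantee that involves only the best candidate.

The variance captured by a subspace is also the mean of a nonnegative variable, so the same principle should apply to PCA. However, relative error requires a bound on the entire covariance matrix, and the candidates range over an infinite-dimensional space.

| Work | Condition on the optimal subspace | Condition on the residual |
|---|---|---|
| Blanchard et al. (2007) | bounded | bounded |
| Reiss and Wahl (2020) | sub-Gaussian | sub-Gaussian |
| Minsker (2018) | four moments | four moments |
| Catoni (2016); Abdalla and Mendelson (2026) | $L_4$–$L_2$ | $L_4$–$L_2$ |
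| **This paper** | $L_q$–$L_2$, any $q>2$ | **finite variance** |

*Table 1: Assumptions in finite-sample guarantees for PCA and covariance estimation.*

**Contributions.** First, we construct a matrix LCB $\underline\Sigma$ for $\Sigma=\mathbb E[XX^\top]$ in $\mathbb R^d$. With high probability, for all $v$ and all $q\in(2,4]$ at once,
$$0\le v^\top(\Sigma-\underline\Sigma)v\le\tilde O(d/n)^{1-2/q}\,\|\langle X,v\rangle\|_{L_q}^2 .$$
The construction uses matrix-valued bets and needs no knowledge of the distribution (Theorem 3.2).

Second, we combine this LCB with a screening step that removes the dimension. The resulting algorithm needs $\tilde O(r(\kappa/\varepsilon)^{q/(q-2)})$ samples (Theorem 4.1), which is optimal up to logarithmic factors (Theorem 4.2). For $q=4$ and constant $\kappa$, this is the rate $r/\varepsilon^2$ known for Gaussian data. We know of no earlier $(1+\varepsilon)$ guarantee that assumes only finite variance of the residual. Related work is discussed in Appendix A.

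**Notation.** We write $\preceq$ for the semidefinite order, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $P_U$ for the orthogonal projector onto $U$. The symbols $C,C_0,C_1$ denote absolute constants. The notation $\tilde O$ hides logarithms and constants depending on $q$.

## 2 Problem Setting

Let $X$ take values in a separable real Hilbert space $\mathcal H$, with $\mathbb E\|X\|^2<\infty$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=\mathbb E[XX^\top]$, with orthonormal eigenvectors $v_i$, completed to a basis. We assume $\lambda_r>0$. The subspace $V^\star=\mathrm{span}(v_1,\dots,v_r)$ is optimal, and $R^\star=\sum_{i>r}\lambda_i$.

**Assumption 2.1.** For some $q\in(2,4]$ and $\kappa\ge1$,
$$\big(\mathbb E|\langle X,v\rangle|^q\big)^{2/q}\le\kappa\,\mathbb E\langle X,v\rangle^2\qquad\text{for all }v\in V^\star .$$

The residual $X-P_{V^\star}X$ is otherwise unrestricted and need not be independent of $P_{V^\star}X$. The assumption plays the role of single-policy concentrability in offline bandits.

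Put $\alpha\triangleq1-2/q\in(0,\frac12]$. By Hölder's inequality, every nonnegative random variable $g$ satisfies
$$\mathbb E[g\langle X,v\rangle^2]\le\kappa\,(\mathbb E g^{1/\alpha})^\alpha\,\mathbb E\langle X,v\rangle^2\qquad(v\in V^\star).\tag{2.1}$$

## 3 Pessimistic PCA in Finite Dimensions

We first build the matrix LCB in $\mathbb R^d$ and then analyze its leading eigenspace. Proofs are in Appendix B.

### 3.1 A Generic Construction with Matrix Bets

A scalar bet $\beta$ on a nonnegative outcome $y$ multiplies the gambler's wealth by $1+\beta y$. We instead place a positive definite bet $\Gamma_t^{-1}$ on the outcome $Y_tY_t^\top$, so that different directions can receive different stakes. The bet may change over time, provided that it only shrinks.

**Proposition 3.1.** Let $Y_1,\dots,Y_n$ be bounded, adapted random vectors in a space of dimension at most $d$. Let $0\prec\Gamma_1\preceq\dots\preceq\Gamma_{n+1}$, with $\Gamma_1$ fixed and $\Gamma_t$ determined before round $t$. Put $s_t=Y_t^\top\Gamma_t^{-1}Y_t$, and let $\mathbb E_t$ denote expectation given the rounds before $t$. For continuous $\phi$ with $\phi(0)=0$ and $L\ge0$, with probability at least $1-dne^{-L}$,
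$$\sum_{t=1}^n\frac{\phi(s_t)}{s_t}Y_tY_t^\top\preceq\sum_{t=1}^n\mathbb E_t\Big[\frac{e^{\phi(s_t)}-1}{s_t}Y_tY_t^\top\Big]+L\Gamma_{n+1}.$$
Terms with $Y_t=0$ are read as zero.

For the logarithmic score $\phi(s)=\ln(1+s)$, each expectation on the right is exactly the second-moment matrix. Any shrinking sequence of bets thus gives a valid LCB. It remains to choose bets that make it tight.

### 3.2 The LCB and Its Finite-Sample Guarantee

We use a pilot sample $X_1',\dots,X_n'$ and a main sample $X_1,\dots,X_n$. Set $L=\ln(6dn/\delta)$.

1. Let $G=\sum_iX_i'X_i'^\top$ and $\mathcal K=\{x:xx^\top\preceq dG\}$. Freeze the observations outside $\mathcal K$ by setting $Y_t=X_t\mathbf 1\{X_t\in\mathcal K\}$.
2. Working on the range of $G$, start from $\Gamma_1=e^{-L}G$ and update
$$s_t=Y_t^\top\Gamma_t^{-1}Y_t,\qquad\Gamma_{t+1}=\Gamma_t+\frac1{2L}\frac{s_t}{(1+s_t)^2}Y_tY_t^\top.\tag{3.1}$$
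3. Return the following matrix, extended by zero to $\mathbb R^d$:
$$\underline\Sigma=\frac1n\sum_{t=1}^n\frac{\ln(1+s_t)}{s_t}Y_tY_t^\top-\frac Ln\Gamma_{n+1}.$$

**Theorem 3.2 (Matrix LCB).** Let $X\in\mathbb R^d$ have a finite second moment, let $\delta\in(0,1)$, and let $n\ge\max\{2d,L\}$. With probability at least $1-\delta$, there is a data-dependent function $h:\mathbb R^d\to[0,1]$ such that
$$0\preceq\Sigma-\underline\Sigma\preceq9\,\mathbb E[h(X)XX^\top],\qquad\mathbb E\,h(X)^2\le\frac{8dL^2}n,$$
where the expectations are over a fresh $X$. Consequently, for all $v$ and all $q\in(2,4]$,
$$0\le v^\top(\Sigma-\underline\Sigma)v\le9\Big(\frac{8dL^2}n\Big)^{1-2/q}\|\langle X,v\rangle\|_{L_q}^2 .$$

In particular, a direction with four moments is estimated at rate $\tilde O(\sqrt{d/n})$ even if the other directions have only two.

**Implementation.** The Sherman–Morrison formula maintains $\Gamma_t^{-1}$, so the computation takes $O(nd^2)$ arithmetic operations.

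### 3.3 Subspace Selection by Pessimism

We select the leading eigenspace of $\underline\Sigma$. For later use, we allow the search to be confined to a subspace $U$. Define
$$a(U)\triangleq\sum_{i\le r}\lambda_i\,\mathrm{dist}(v_i,U)^2,\qquad T\triangleq\min\{R^\star,\,r\lambda_{r+1}\}.$$

**Proposition 3.3 (Selection).** Let Assumption 2.1 hold, and let $r\le\dim U<\infty$. Suppose that a symmetric operator $\underline\Sigma$ on $U$ and a function $h:\mathcal H\to[0,1]$ satisfy
$$0\le u^\top\Sigma u-u^\top\underline\Sigma u\le9\,\mathbb E[h(X)\langle X,u\rangle^2]\quad(u\in U),\qquad9\kappa(\mathbb Eh^2)^\alpha\le\eta\le\tfrac14 .$$
Let $\mu_1\ge\dots\ge\mu_r$ be the leading eigenvalues of $\underline\Sigma$, let $\hat V$ be the span of corresponding eigenvectors, and put $\omega=11a(U)+455\eta T$. Then:

1. $R(\hat V)-R^\star\le2\omega$.
2. $\mu_i\le\lambda_i$ for all $i\le r$, and at most $4\omega/\lambda_r$ of these $\mu_i$ are below $\lambda_r/2$.

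The usual argument for pessimism gives an excess error of $\eta\sum_{i\le r}\lambda_i$, which can be arbitrarily larger than $R^\star$. The semidefinite inequality lets us replace this sum by $T\le R^\star$. Taking $U=\mathbb R^d$ already gives relative error $\kappa\,\tilde O(d/n)^\alpha$.

## 4 Dimension-Free PCA

To replace $d$ by $r$, we look for a small subspace $U$ with $a(U)=O(\varepsilon R^\star)$. Ordinary PCA can find one if it keeps extra components, because residual outliers then occupy the extra slots without displacing the signal. The number of components needed is about $r+R^\star/\lambda_r$. This number is unknown, and we use the LCB to decide when we have enough.

**Algorithm.** The inputs are $r,\varepsilon,\delta$ and $3n$ observations. Put $\delta'=\delta/(2n)$, and let $k$ be the smallest odd integer that is at least $8\ln(1/\delta')$. From the first $n$ observations, form $k$ disjoint blocks of size $m=\lfloor n/k\rfloor$ and their empirical second-moment operators. For $p=2r,4r,8r,\dots$:

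1. Let $U_p$ be the span, over all blocks, of the leading $p$ eigenvectors, omitting those with eigenvalue zero. Let $\sigma_p$ be the median over blocks of the $(p+1)$-th eigenvalue.
2. Project the other $2n$ observations onto $U_p$ and compute the LCB of Section 3.2 with parameter $\delta'$. Call its eigenvalues $\mu_1\ge\mu_2\ge\cdots$, and set $\mu_0=\infty$.
3. Put $j_p=\min\{\lfloor\varepsilon p\rfloor,r\}$. If $\mu_{r-j_p}\ge4\sigma_p$, return the span of the leading $r$ eigenvectors of the LCB.

If $\dim U_p<r$, the algorithm returns an arbitrary subspace. It stops at the latest when $\varepsilon p\ge r$. It uses polynomially many inner products and matrix operations, and it does not know $q$, $\kappa$ or the scale of the data.

**Main Result.** The following two theorems are proved in Appendix C.

**Theorem 4.1 (Upper bound).** Let Assumption 2.1 hold, $\varepsilon\in(0,10^{-4}]$ and $\delta\in(0,\frac12]$. If
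$$n\ge C_0\,r\,(\kappa/\varepsilon)^{q/(q-2)}\ln^3(n/\delta),$$
then, with probability at least $1-\delta$, the output satisfies $R(\hat V)\le(1+C\varepsilon)R^\star$.

**Theorem 4.2 (Lower bound).** Let $q\in(2,4]$, $\kappa\ge8$, $\varepsilon\in(0,\frac18]$ and $\delta\in(0,\frac14)$. Suppose that an estimator using $n$ observations achieves $R(\hat V)\le(1+\varepsilon)R^\star$ with probability at least $1-\delta$, for every distribution on $\mathbb R^{r+1}$ satisfying Assumption 2.1. Then
$$n\ge\frac12\max\Big\{r,\ \ln\frac1{2\delta}\Big\}\Big(\frac\kappa{32\varepsilon}\Big)^{q/(q-2)}.$$

The hard distributions contain an independent standard Gaussian summand and have $\Sigma\preceq\frac32I$. They therefore satisfy a small-ball condition with absolute constants. Letting $\kappa\to\infty$ shows that such a condition cannot replace Assumption 2.1.

**Consequences.** Since only inner products are used, Theorem 4.1 covers kernel PCA with unbounded kernels. The principal subspace of centered data is obtained by applying it to $(X-X')/\sqrt2$, which at most doubles $\kappa$.

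The theorem also applies to a uniformly random row of a matrix with $N$ rows. If the rank-$r$ leverage scores are at most $\mu r/N$, Assumption 2.1 holds with $q=4$ and $\kappa^2=\mu r$. Thus $\tilde O(\mu r^2/\varepsilon^2)$ random rows determine a $(1+\varepsilon)$-optimal rank-$r$ row space, however the residual is spread over the rows.

## 5 Conclusion

We have determined, up to logarithmic factors, the sample complexity of relative-error PCA when only the optimal subspace has more than two moments. The bounds differ by a factor of at most order $\ln^3(n/\delta)$ for each fixed $q$, and we have not optimized the constants. We do not know whether the additive dependence $r+\ln(1/\delta)$ in the lower bound is attainable. It would also be useful to remove $\varepsilon$ from the stopping rule, which is the only place where the algorithm uses it.

## Appendix A. Related Work

We group earlier results by what they require of the data.

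**Light Tails in Every Direction.** Blanchard et al. (2007) bound the excess reconstruction error for bounded data, and Reiss and Wahl (2020) do so for sub-Gaussian data. A Gaussian sample is a random sketch of $\Sigma^{1/2}$, so the results of Cohen et al. (2015) give relative error $\varepsilon$ from $O(r/\varepsilon^2)$ Gaussian samples.

**Higher Moments in Every Direction.** Minsker (2018) estimates covariance matrices under four moments, using a matrix influence function with a scalar parameter. Catoni (2016), Oliveira and Rico (2024), and Abdalla and Zhivotovskiy (2026) obtain dimension-free bounds under moment equivalence on the whole space. Abdalla and Mendelson (2026) obtain direction-dependent accuracy in that setting. These results have better confidence terms than ours, but do not cover residuals with only two moments.

**Access to the Whole Dataset.** Rows sampled by leverage score span a good low-rank approximation (Drineas et al., 2008), but the approximation is then computed from the full matrix. The cost-preserving samples of Cohen et al. (2015) use probabilities that depend on the residual norms.

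**Conditions on the Optimum Alone.** Klochkov et al. (2021) prove additive bounds for $k$-means under two moments and a condition on the optimal clusters. Our question is a relative-error counterpart for PCA. Our strategy of maximizing an always-valid, moment-adaptive betting LCB comes from Ryu et al. (2025), as does the term freezing. The logarithmic score is that of Sakhi et al. (2024), and the trace-exponential method follows Tropp (2012) and Minsker (2018). Update (3.1) is modeled on $\ell_4$ Lewis weights and their online versions (Cohen and Peng, 2015; Woodruff and Yasuda, 2023), with a determinant argument as in Cohen et al. (2016). Keeping extra components is standard in randomized linear algebra (Halko et al., 2011).

## Appendix B. Deferred Proofs for Pessimistic PCA

### B.1 Proof of Proposition 3.1 (Matrix Wealth)

We use a consequence of Lieb's theorem (Tropp, 2012, Corollary 3.3). For a fixed symmetric matrix $H$ and a random symmetric matrix $Z$,
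$$\mathbb E\,\mathrm{tr}\exp(H+Z)\le\mathrm{tr}\exp(H+\ln\mathbb Ee^Z).$$

Let $Z_t$ and $D_t$ be the $t$-th summands on the left and right of the claim. Put $A_t=\sum_{i\le t}(Z_i-D_i)$, and write $[A]_t=\Gamma_t^{-1/2}A\Gamma_t^{-1/2}$. Define the wealth $W_t=\mathrm{tr}\exp[A_t]_t$.

Since $Z_t$ has rank at most one,
$$\exp[Z_t]_t=I+\frac{e^{\phi(s_t)}-1}{s_t}[Y_tY_t^\top]_t .$$
Hence $\ln\mathbb E_t\exp[Z_t]_t=\ln(I+[D_t]_t)\preceq[D_t]_t$. Monotonicity of the trace exponential gives
$$\mathbb E_tW_t\le\mathrm{tr}\exp[A_{t-1}]_t .$$

For $t=1$, the right side is at most $d$. For $t\ge2$, every symmetric $A$ and every $u\ne0$ satisfy
$$\frac{u^\top Au}{u^\top\Gamma_tu}\le\max\Big\{\frac{u^\top Au}{u^\top\Gamma_{t-1}u},\,0\Big\}.$$
By the Courant–Fischer theorem, each eigenvalue of $[A_{t-1}]_t$ is at most the positive part of the corresponding eigenvalue of $[A_{t-1}]_{t-1}$. Thus $\mathbb E_tW_t\le W_{t-1}+d$, and $\mathbb EW_n\le dn$.

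By Markov's inequality, $W_n\le e^L$ with probability at least $1-dne^{-L}$. On this event, $A_n\preceq L\Gamma_n\preceq L\Gamma_{n+1}$. ∎

### B.2 Proof of Theorem 3.2 (Accuracy of the Matrix LCB)

We intersect six events, each of which fails with probability at most $\delta/6$.

**The pilot sample.** Almost surely $G\preceq\mathrm{tr}(\Sigma^+G)\Sigma$, and $\mathbb E\,\mathrm{tr}(\Sigma^+G)\le nd$. Markov's inequality gives the first event, $\Gamma_1\preceq\Sigma$.

For an index set $J$, let $\mathcal K_J=\{\sum_{i\in J}c_iX_i':|c_i|\le1\}$. If $|J|\le d$, then $\mathcal K_J\subseteq\mathcal K$ by Cauchy–Schwarz. Choose pilot points forming a basis of their span with maximal volume. By Cramer's rule, the corresponding $\mathcal K_J$ contains every pilot point.

For a fixed $J$ with $|J|\le d$, the probability that $\mathcal K_J$ contains all other pilot points but misses mass greater than $b$ is at most $e^{-b(n-d)}\le e^{-bn/2}$. There are at most $(n+1)^d$ such sets. A union bound gives the second event,
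$$\mathbb P(X\notin\mathcal K)\le4dL/n.\tag{B.1}$$
We condition on the pilot sample from now on.

**Three wealth bounds.** For $x\in\mathcal K$, define
$$\theta_t(x)=\frac{x^\top\Gamma_t^{-1}x}{1+x^\top\Gamma_t^{-1}x},$$
and put $\theta_t(x)=0$ otherwise. Let
$$\bar\theta=\frac1n\sum_t\theta_t,\qquad M=\mathbb E[\bar\theta(X)XX^\top],\qquad\Sigma_{\mathcal K}=\mathbb E[\mathbf 1_{\mathcal K}(X)XX^\top],\qquad S=\sum_t\frac{\ln(1+s_t)}{s_t}Y_tY_t^\top .$$
Write $\theta=s/(1+s)$ and apply Proposition 3.1 to the scores $\ln(1+s)$, $-\ln(1+s)$ and $\theta^2$. The ratio $(e^{\phi(s)}-1)/s$ equals $1$ for the first and $\theta-1$ for the second. For the third it is at most $2\theta^2/s\le2\theta$. Using (3.1) in the last case, we obtain
$$S\preceq n\Sigma_{\mathcal K}+L\Gamma_{n+1},\qquad S\succeq n\Sigma_{\mathcal K}-nM-L\Gamma_{n+1},\qquad2L(\Gamma_{n+1}-\Gamma_1)\preceq2nM+L\Gamma_{n+1}.$$

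The first inequality gives $\underline\Sigma\preceq\Sigma$. The third gives $L\Gamma_{n+1}\preceq2nM+2L\Sigma$. With the second, this yields
$$\Sigma-\underline\Sigma\preceq\Sigma-\Sigma_{\mathcal K}+5M+\frac{4L}n\Sigma=9\,\mathbb E[h(X)XX^\top],\qquad9h\triangleq\mathbf 1_{\mathcal K^c}+5\bar\theta+\frac{4L}n .$$
Since $n\ge L$ and $\bar\theta$ vanishes outside $\mathcal K$, we have $0\le h\le1$.

**The size of $h$.** Each update multiplies the determinant by
$$1+\frac{\theta_t(X_t)^2}{2L}\ge\exp\Big(\frac{\theta_t(X_t)^2}{3L}\Big).$$
On the other hand, $Y_tY_t^\top\preceq de^L\Gamma_1$, so $\Gamma_{n+1}\preceq(1+nde^L)\Gamma_1\preceq e^{2L}\Gamma_1$. Therefore $\sum_t\theta_t(X_t)^2\le6dL^2$.

As $e^{-y}\le1-y/2$ on $[0,1]$, the variable $\exp\sum_t\big(\frac12\mathbb E_t\theta_t(X_t)^2-\theta_t(X_t)^2\big)$ has mean at most one. On the sixth event it is at most $e^L$. Jensen's inequality then gives
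$$n\,\mathbb E\bar\theta(X)^2\le\sum_t\mathbb E_t\theta_t(X_t)^2\le12dL^2+2L\le14dL^2 .$$
Together with (B.1), this shows $9\|h\|_{L_2}\le(2+5\sqrt{14}+4)\sqrt{dL^2/n}$, and so $\mathbb Eh^2\le8dL^2/n$.

The directional bound follows from Hölder's inequality and $h^{1/\alpha}\le h^2$. ∎

### B.3 Proof of Proposition 3.3 (Selection)

We first extend the estimation error from $U$ to $\mathcal H$. Let $M=9\,\mathbb E[h(X)XX^\top]$. By hypothesis,
$$M^{1/2}u\mapsto u^\top\Sigma u-u^\top\underline\Sigma u$$
is a well-defined quadratic form on $M^{1/2}U$, lying between zero and the squared norm. Extending its operator by zero gives $0\preceq J\preceq I$. Put $E=M^{1/2}JM^{1/2}$ and $B=\Sigma-E$.

The form of $B$ agrees with that of $\underline\Sigma$ on $U$, and $0\preceq E\preceq M\preceq9\Sigma$. By (2.1), $v^\top Ev\le\eta\,v^\top\Sigma v$ on $V^\star$. Lemma B.1 below therefore applies.

Choose an $r$-dimensional $V'\subseteq U$ containing $P_UV^\star$, so that $a(V')=a(U)$. The upper bound of the lemma gives
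$$\sum_{i\le r}\mu_i=\mathrm{tr}(BP_{\hat V})\ge\mathrm{tr}(BP_{V'})\ge\mathrm{tr}(BP_{V^\star})-11a(U)-9\eta T.\tag{B.2}$$
Its lower bound, applied to $\hat V$, now proves part 1.

For part 2, let $\beta_1\ge\dots\ge\beta_r$ be the leading eigenvalues of $B$. Courant–Fischer gives $\mu_i\le\beta_i\le\lambda_i$, and testing on $V^\star$ gives $\beta_i\ge\frac34\lambda_r$. The lower bound of the lemma, applied to the leading eigenspace of $B$, gives $\sum_i\beta_i\le\mathrm{tr}(BP_{V^\star})+446\eta T$. By (B.2), $\sum_i(\beta_i-\mu_i)\le\omega$. Every index with $\mu_i<\lambda_r/2$ contributes more than $\lambda_r/4$ to this sum. ∎

### B.4 Technical Lemma

**Lemma B.1.** Suppose that $0\preceq E\preceq9\Sigma$ and that $v^\top Ev\le\eta\,v^\top\Sigma v$ on $V^\star$, where $\eta\le\frac14$. Every $r$-dimensional subspace $V$, with excess error $\Delta=R(V)-R^\star$, satisfies
$$\frac\Delta2-446\eta T\le\mathrm{tr}\big((\Sigma-E)(P_{V^\star}-P_V)\big)\le11a(V)+9\eta T .$$

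*Proof.* Write $P=P_{V^\star}$, $P'=P_V$, $Q=I-P$, $Q'=I-P'$, $\tau=\lambda_{r+1}$ and $a=a(V)$. We have $\Delta=\mathrm{tr}(\Sigma(P-P'))=a-\mathrm{tr}(\Sigma QP'Q)$, and hence $\Delta\le a\le\Delta+T$. Since $\mathrm{tr}(PQ')=\mathrm{tr}(QP')$, we also have the identity used by Reiss and Wahl (2020),
$$\Delta=\sum_{i\le r}(\lambda_i-\tau)\|Q'v_i\|^2+\sum_{j>r}(\tau-\lambda_j)\|P'v_j\|^2.\tag{B.3}$$

Let $b_i=QEv_i/\sqrt{\lambda_i}$ for $i\le r$. The matrix with columns $E^{1/2}v_i/\sqrt{\lambda_i}$ has squared operator norm at most $\eta$ and squared Hilbert–Schmidt norm at most $\eta r$. For $QE^{1/2}$, these squared norms are at most $9\tau$ and $9R^\star$. Bounding the product in both ways gives
$$\sum_{i\le r}\|b_i\|^2\le9\eta T.\tag{B.4}$$

Expanding $P'$ in blocks,
$$\mathrm{tr}(E(P-P'))=\mathrm{tr}(EPQ'P)-\mathrm{tr}(EQP'Q)-2\sum_{i\le r}\sqrt{\lambda_i}\langle P'v_i,b_i\rangle.\tag{B.5}$$
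The first trace on the right lies in $[0,\eta a]$. The second is nonnegative and at most $9\tau\,\mathrm{tr}(PQ')\le9a$. Also, $\langle P'v_i,b_i\rangle=-\langle Q'v_i,b_i\rangle$ because $b_i\perp v_i$.

**Upper bound.** By (B.4), the last term of (B.5) has absolute value at most $2\sqrt{9\eta Ta}\le a+9\eta T$. Thus $\Delta-\mathrm{tr}(E(P-P'))\le11a+9\eta T$.

**Lower bound.** We split the sum in (B.5). For the indices with $\lambda_i\ge2\tau$, (B.3) gives $\sum\lambda_i\|Q'v_i\|^2\le2\Delta$. These indices contribute at most $\sqrt{18\eta T\Delta}$ in absolute value.

Let $P_0$ project onto the span of the remaining $v_i$, $i\le r$. Their contribution is $\mathrm{tr}(EP_0P'Q)$. It vanishes if $\tau=0$, so assume $\tau>0$. Let $\Pi$ project onto
$$\mathrm{span}\{P'v_j:j>r,\ \lambda_j>\tau/2\}\subseteq V,$$
and put $\Pi'=P'-\Pi$. Then $\tau\,\mathrm{rank}\,\Pi\le\min\{r\tau,2R^\star\}\le2T$. As $\|P_0EP_0\|\le2\eta\tau$,
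$$2|\mathrm{tr}(EP_0\Pi Q)|\le\|\Pi P_0E^{1/2}\|_F^2+\|\Pi QE^{1/2}\|_F^2\le4\eta T+\mathrm{tr}(EQP'Q).$$
The last term cancels the negative trace in (B.5). This cancellation is the benefit of a one-sided error $E\succeq0$.

The projector $\Pi'$ annihilates every $v_j$ with $j>r$ and $\lambda_j>\tau/2$. Hence (B.3) gives $\tau\|\Pi'Q\|_F^2\le2\Delta$, and by (B.4),
$$|\mathrm{tr}(EP_0\Pi'Q)|\le\sqrt{2\tau}\,\|\Pi'Q\|_F\sqrt{9\eta T}\le6\sqrt{\eta T\Delta}.$$

Substituting these bounds into (B.5),
$$\mathrm{tr}(E(P-P'))\le\eta(\Delta+T)+4\eta T+21\sqrt{\eta T\Delta}\le\frac\Delta2+446\eta T.\qquad∎$$

## Appendix C. Deferred Proofs for Dimension-Free PCA

### C.1 Proof of Theorem 4.1 (Upper Bound)

The next lemma describes a single block. We set $\lambda_0=\infty$.

**Lemma C.1 (Screening).** Let Assumption 2.1 hold, with $\kappa(r/m)^\alpha\le\varepsilon\le10^{-4}$, and fix $p\ge2r$. Let $\tilde\Sigma$ be the empirical second-moment operator of $m$ observations. Let $\tilde U$ be the span of its leading $p$ eigenvectors with nonzero eigenvalues, and let $\sigma$ be its $(p+1)$-th eigenvalue. With probability at least $3/4$:

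1. $\dim\tilde U\ge r$ and $\sigma\le40R^\star/p$.
2. If $\lambda_{r-j_p}\ge4\sigma$, then $a(\tilde U)\le C_1\varepsilon R^\star$.

*Proof.* Write $X=Fz+\xi$, where $F$ has columns $\sqrt{\lambda_i}v_i$, $z_i=\langle X,v_i\rangle/\sqrt{\lambda_i}$ for $i\le r$, and $\xi\perp V^\star$. Then
$$\mathbb E[zz^\top]=I,\qquad\mathbb E[\xi z^\top]=0,\qquad\mathbb E\|\xi\|^2=R^\star .$$
For the analysis only, let $w=\mathbf 1\{\|\xi\|^2\le mR^\star/r\}$. Since $\mathbb P(w=0)\le r/m$, (2.1) gives
$$\mathbb E[(1-w)zz^\top]\preceq\varepsilon I.\tag{C.1}$$
Write $\hat{\mathbb E}$ for the empirical mean, and put $H=\hat{\mathbb E}[wzz^\top]$ and $D=\hat{\mathbb E}[w\xi z^\top]$.

**A lower bound on $H$.** We use truncation, in the manner of Koltchinskii and Mendelson (2015). Let $b=320^{-2}$ and $f_u=w\min\{\langle z,u\rangle^2,bm/r\}$. For unit $u$, (2.1) and Markov's inequality give
$$\mathbb Ef_u\ge1-\kappa\big((1+1/b)\,r/m\big)^\alpha\ge1-\varepsilon\sqrt{1+1/b}\ge\tfrac34 .$$
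The map $y\mapsto\min\{y^2,bm/r\}$ is $2\sqrt{bm/r}$-Lipschitz. By symmetrization and contraction,
$$\mathbb E\sup_{\|u\|\le1}(\mathbb Ef_u-\hat{\mathbb E}f_u)\le4\sqrt{bm/r}\,\sqrt{r/m}=\tfrac1{80}.$$
The supremum is nonnegative, so it is at most $1/4$ with probability at least $0.95$. On this event $H\succeq I/2$, which also implies $\dim\tilde U\ge r$.

**The cross moment.** By Cauchy–Schwarz in each coordinate of $\xi$ and (C.1),
$$\|\mathbb ED\|_F^2=\|\mathbb E[(1-w)\xi z^\top]\|_F^2\le\varepsilon R^\star .$$
Next, $g=w\|\xi\|^2$ is at most $mR^\star/r$ and has mean at most $R^\star$. Hence $(\mathbb Eg^{1/\alpha})^\alpha\le(mR^\star/r)(r/m)^\alpha$. Applying (2.1) to each $z_i$ gives
$$\mathbb E\|D-\mathbb ED\|_F^2\le\frac1m\mathbb E[g\|z\|^2]\le\varepsilon R^\star .$$

By Markov's inequality, each of the following holds with probability at least $0.95$:
$$\hat{\mathbb E}\|\xi\|^2\le20R^\star,\quad\|D\|_F^2\le40\varepsilon R^\star,\quad\hat{\mathbb E}[(1-w)\|z\|^2]\le20\varepsilon p,\quad\sum_{i>r-j_p}\hat{\mathbb E}z_i^2\le20\varepsilon p.\tag{C.2}$$
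We work on the intersection of the five events. The eigenvalues of $\tilde\Sigma$ after the first $r$ sum to at most $\hat{\mathbb E}\|\xi\|^2$. Thus $\sigma\le20R^\star/(p-r)\le40R^\star/p$, proving part 1.

**Locating the signal.** Let $\tilde Q=I-P_{\tilde U}$ and $N=\tilde QF$, so that $\|N\|_F^2=a(\tilde U)$. From $X=Fz+\xi$,
$$NH=\hat{\mathbb E}[\tilde QXz^\top]-\hat{\mathbb E}[(1-w)\tilde QXz^\top]-\tilde QD.\tag{C.3}$$
The projector $\tilde Q$ commutes with $\tilde\Sigma$, and $\|\tilde Q\tilde\Sigma\|\le\sigma$. By Cauchy–Schwarz, every scalar function $f$ satisfies
$$\|\hat{\mathbb E}[f\tilde QX]\|^2\le\sigma\,\hat{\mathbb E}f^2.\tag{C.4}$$

Suppose $\lambda_{r-j_p}\ge4\sigma$. For $i\le r-j_p$, column $i$ of the first term in (C.3) is $\tilde\Sigma\tilde Qv_i/\sqrt{\lambda_i}$. Its norm is at most $\sigma/\lambda_i\le1/4$ times the norm of column $i$ of $N$. We bound the other columns, and the second term, by (C.4) and (C.2). This gives
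$$\tfrac12\|N\|_F\le\|NH\|_F\le\tfrac14\|N\|_F+2\sqrt{20\varepsilon p\sigma}+\sqrt{40\varepsilon R^\star}.$$
Since $p\sigma\le40R^\star$, part 2 follows. ∎

We now prove the theorem.

**The good event.** Consider all levels $p$ up to the first with $\varepsilon p\ge r$. There are at most $n$ of them, and each satisfies $p\le2r/\varepsilon$. Both $k$ and the parameter $L$ of each LCB are $O(\ln(n/\delta))$. For sufficiently large $C_0$, the condition on $n$ therefore implies
$$\kappa(r/m)^\alpha\le\varepsilon,\qquad n\ge\max\{2kp,L\},\qquad9\kappa\Big(\frac{8kpL^2}n\Big)^\alpha\le\eta_p\triangleq9\varepsilon\sqrt{p/r}\le\frac14 .$$

At a fixed level, Hoeffding's inequality shows that a majority of the blocks satisfy the conclusions of Lemma C.1, except with probability $e^{-k/8}\le\delta'$. The space $U_p$ has dimension at most $kp$ and is independent of the last $2n$ observations. Theorem 3.2 thus holds on $U_p$ except with probability $\delta'$.

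With probability at least $1-\delta$, both statements hold at every level. Proposition 3.3 then applies at every level, with $\omega_p=11a(U_p)+455\eta_pT$.

The median satisfies $\sigma_p\le40R^\star/p$. Moreover, any two majorities intersect, so some block satisfying the lemma has $\sigma\le\sigma_p$. Hence
$$\lambda_{r-j_p}\ge4\sigma_p\quad\Longrightarrow\quad a(U_p)\le C_1\varepsilon R^\star.\tag{C.5}$$
Since $T\le R^\star$ and $T\le\sqrt{r\lambda_rR^\star}$, we also have
$$\eta_pT\le9\varepsilon\min\Big\{R^\star\sqrt{p/r},\ \sqrt{p\lambda_rR^\star}\Big\}.\tag{C.6}$$

**The algorithm stops early enough.** Let $K\ge320$ be a sufficiently large absolute constant. We show that the test succeeds at every level $p\ge KR^\star/\lambda_r$. This is immediate if $j_p=r$, so suppose $j_p=\lfloor\varepsilon p\rfloor<r$.

At such a level $\sigma_p\le\lambda_r/8$, so (C.5) applies. With (C.6) and $R^\star\le p\lambda_r/K$, it gives
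$$\omega_p\le\varepsilon p\lambda_r\Big(\frac{11C_1}K+\frac{4095}{\sqrt K}\Big)\le\frac{\varepsilon p\lambda_r}4 .$$
By Proposition 3.3, at most $\lfloor\varepsilon p\rfloor$ of $\mu_1,\dots,\mu_r$ lie below $\lambda_r/2$. Therefore $\mu_{r-j_p}\ge\lambda_r/2\ge4\sigma_p$, as required. The stopping level $\hat p$ consequently satisfies
$$\hat p\le\max\{2r,\ 2KR^\star/\lambda_r\}.$$

**The output is accurate.** By the last display and (C.6), $\eta_{\hat p}T\le9\sqrt{2K}\,\varepsilon R^\star$. The test succeeded at $\hat p$, and $\mu_i\le\lambda_i$ for every $i\le r$. So the premise of (C.5) holds and $a(U_{\hat p})\le C_1\varepsilon R^\star$. Proposition 3.3 gives $R(\hat V)-R^\star\le2\omega_{\hat p}\le C\varepsilon R^\star$. ∎

### C.2 Proof of Theorem 4.2 (Lower Bound)

Put $\gamma=4\varepsilon$ and $\pi=(32\varepsilon/\kappa)^{1/\alpha}\le1/4$. For a unit vector $v\in\mathbb R^{r+1}$, let
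$$X=g+\zeta\sqrt{\gamma/\pi}\,(I-vv^\top)g',$$
where $g,g'$ are standard Gaussian vectors, $\zeta$ is Bernoulli with mean $\pi$, and all three are independent. Then $\Sigma=I+\gamma(I-vv^\top)$, so $V^\star=v^\perp$ and $R^\star=1$.

For a unit vector $u\perp v$, Minkowski's inequality gives
$$\|\langle X,u\rangle\|_{L_q}^2\le2\sqrt3\,(1+\gamma\pi^{-\alpha})=2\sqrt3\,(1+\kappa/8)\le\kappa .$$
As $\mathbb E\langle X,u\rangle^2\ge1$, Assumption 2.1 holds.

Draw $v$ uniformly from the sphere. Reveal to the estimator every $g_i$, every $\zeta_i$, and the vectors $(I-vv^\top)g_i'$ with $\zeta_i=1$. This determines the sample. Suppose that $\sum_i\zeta_i\le r-1$. By rotation invariance, $v$ is conditionally uniform on the unit sphere orthogonal to these last vectors, and that sphere lies in a space of dimension at least two.

Write the output as $\hat u^\perp$ for a unit vector $\hat u$. Two orthogonal coordinates of $v$ in this space are exchangeable, and their squares sum to at most one. Thus $\langle\hat u,v\rangle^2\le1/2$ with conditional probability at least $1/2$. In that case,
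$$R(\hat u^\perp)=1+\gamma(1-\langle\hat u,v\rangle^2)\ge1+2\varepsilon .$$

It follows that $\delta\ge\frac12\mathbb P(\mathrm{Bin}(n,\pi)\le r-1)$. If $n\pi\le r/2$, Markov's inequality makes the right side at least $1/4$, a contradiction. The right side is also at least $\frac12(1-\pi)^n\ge\frac12e^{-2n\pi}$. Hence $n\pi\ge\frac12\max\{r,\ln\frac1{2\delta}\}$, which is the claim. ∎
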